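# The Worst-Case Rank of Verification Closures in the 0/1 Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The verification closure $\partial\mathrm M$ of Dey and Pokutta adds every integral inequality $cx\le d$ whose negation $cx\ge d+1$ is refuted by one round of a cutting-plane procedure $\mathrm M$. For five classical procedures, they placed the largest $\partial\mathrm M$-rank of a polytope in $[0,1]^n$ between roughly $n/3$ and $n$. We determine it asymptotically for all five. It is $(1/2+o(1))n$ for Gomory-Chvátal cuts and split cuts, and $(3/5+o(1))n$ for the Lovász-Schrijver operators $\mathrm N_0,\mathrm N,\mathrm N_+$. Among polytopes without integer points it is exactly $\lceil n/3\rceil$ in all five cases. The new lower bounds come from relaxations of knapsack polytopes with random, nearly equal weights.

## 1 Introduction

A cutting-plane procedure can be used to produce inequalities, and also to check inequalities proposed to it. Dey and Pokutta [9] studied the second use. Given a procedure $\mathrm M$ and a compact convex set $K$, they call $cx\le d$, with $(c,d)\in\mathbb Z^n\times\mathbb Z$, *verifiable* if
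$$\mathrm M(K\cap\{cx\ge d+1\})=\emptyset .$$
The *verification closure* $\partial\mathrm M(K)$ consists of the points that satisfy all verifiable inequalities. For a polytope $P$, write $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$ and $P^j=(\partial\mathrm M)^j(P)$. The *rank* $\operatorname{rk}_{\partial\mathrm M}(P)$ is the least $j$ with $P^j=P_I$.

We ask how many rounds are needed in the worst case. Let
$$R_{\mathrm M}(n)=\max\{\operatorname{rk}_{\partial\mathrm M}(P): P\subseteq[0,1]^n\text{ a rational polytope}\}.$$
By the *classical procedures* we mean Gomory-Chvátal cuts (GC), split cuts (SC), and the operators $\mathrm N_0,\mathrm N,\mathrm N_+$ of [11]. For these, [9] proves $\lfloor (n-1)/3\rfloor\le R_{\mathrm M}(n)\le n$. The lower bound uses the cropped cube
$$A_n=\Big\{x\in[0,1]^n:\ \sum_{i=1}^n|x_i-v_i|\ge\tfrac12\ \text{ for all }v\in\{0,1\}^n\Big\},$$
whose rank is shown there to be at most $n-2$ for $n\geq 3$. We know of no later improvement of these bounds. A small example shows that there is room for one.

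**Example 1.** Let $\mathrm M$ be classical and $P=A_6$. No point of $P\cap\{\sum_i x_i\le1\}$ has a coordinate equal to 1. So $\mathrm M$ rounds all coordinates to 0 and refutes this set. By symmetry, $P^1$ satisfies $\sum_{i\le6}|x_i-v_i|\ge2$ for every 0/1 vector $v$. Averaging over $v_6$ gives $\sum_{i\le5}|x_i-v_i|\ge3/2$.

Hence no point of $P^1\cap\{\sum_{i\le5}x_i\le2\}$ has $x_i=1$ for an $i\le5$, and $\mathrm M$ refutes this set too. Thus $P^2$ satisfies $\sum_{i\le5}x_i\ge3$ and, by symmetry, $\sum_{i\le5}x_i\le2$. Therefore $P^2=\emptyset$. □

Our results give the following worst-case ranks.

| $\mathrm M$ | polytopes with $P_I=\emptyset$ | all polytopes in $[0,1]^n$ |
|---|---|---|
| GC, SC | $\lceil n/3\rceil$ | $n/2-o(n)\le R_{\mathrm M}(n)\le n/2+2$ |
| $\mathrm N_0,\mathrm N,\mathrm N_+$ | $\lceil n/3\rceil$ | $3n/5-o(n)\le R_{\mathrm M}(n)\le(3n+7)/5$ |

Without verification, SC, $\mathrm N_0$, $\mathrm N$ and $\mathrm N_+$ all have worst-case rank $n$, attained by $A_n$ [4, 6]. The same polytope is extremal for $t$-branch split cuts [7]. The worst-case GC rank is $\Theta(n^2)$ [14, 8]. Verification therefore reverses the order of GC and $\mathrm N_+$ in the worst case, and its hardest instances contain integer points.

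**Earlier ideas that we use.** Our upper bounds refine the coordinate-fixing arguments of [11, 4] and [9, Section 5.1]. They use the recursion that defines the rank of a decision tree [10]. Related branching trees appear in [5].

The lower bounds alternate between protecting a point by points on smaller faces [3] and taking averages, as in [2, 7]. Following a point just outside a knapsack hull, and controlling cuts by Diophantine approximation, is the method of Rothvoß and Sanità [14]. An induction over faces that keeps a point just beyond a facet appears in [5, Theorem 2]. Lueker [12] showed that random subset sums are exponentially dense. We need a version with the sharp exponent that holds on exponentially many faces at once, and we prove it here.

**Outline and contribution.** Section 2 describes how verification interacts with the faces of the cube. Section 3 proves the upper bounds and finds the exact rank of $A_n$. Section 4 proves the matching lower bounds. It also shows that the bound $k+1$ of [9, Corollary 2], for monotone polytopes whose integer points have at most $k$ ones, is asymptotically tight for the classical procedures when $k/n$ tends to a constant in $(0,1/2]$. Section 5 constructs the knapsack weights.

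## 2 General properties of verification on faces

We write $[n]=\{1,\dots,n\}$ and $c(I)=\sum_{i\in I}c_i$. The incidence vector of $I$ is $\chi^I$, with $\chi^i=\chi^{\{i\}}$, and $e$ is the all-ones vector. A *face* is a nonempty face $G$ of $[0,1]^n$, and $S(G)$ is its set of free coordinates. The *center* of $G$ has all free coordinates equal to $1/2$.

As in [9, Remark 3], a procedure maps compact convex subsets $K$ of the cube to compact convex sets. We use only the first four admissibility properties of [9, Definition 3].

1. *Validity:* $K_I\subseteq\mathrm M(K)\subseteq K$.
2. *Inclusion preservation:* $K\subseteq K'$ implies $\mathrm M(K)\subseteq\mathrm M(K')$.
3. *Homogeneity:* $\mathrm M(K\cap G)=\mathrm M(K)\cap G$ for every face $G$.
4. *Single coordinate rounding:* if $\alpha\in\{0,1\}$ and $K\cap\{x_i=\alpha\}=\emptyset$, then $\mathrm M(K)\subseteq\{x_i=1-\alpha\}$.

The classical procedures have these properties, and $\mathrm{SC}\subseteq\mathrm{GC}$ and $\mathrm N_+\subseteq\mathrm N\subseteq\mathrm N_0$. Properties 1 and 2 pass to $\partial\mathrm M$. The next lemma is the form of [9, Theorem 1] that we need.

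**Lemma 1.** *(Properties 1, 2, 3) Let $(c,d)$ be integral and let $G$ be a face. If $\mathrm M(K\cap G\cap\{cx\ge d+1\})=\emptyset$, then $cx\le d$ is valid for $\partial\mathrm M(K)\cap G$.*

*Proof.* Let $g(x)$ be the $\ell_1$-distance from $x$ to $G$. On the cube this is an integral affine function. The compact set $L=\mathrm M(K\cap\{cx\ge d+1\})$ misses $G$ by homogeneity. So for a large integer $\tau$, the set $K'=K\cap\{cx-\tau g(x)\ge d+1\}$ misses $L$. Since $K'\subseteq K\cap\{cx\ge d+1\}$, we get $\mathrm M(K')\subseteq K'\cap L=\emptyset$. Thus $cx-\tau g(x)\le d$ is verifiable. □

**Lemma 2** ([9, Lemma 14 and the proof of Theorem 4]). *If $\mathrm M$ is classical, then $(\partial\mathrm M)^j(A_n)$ contains the center of every face of dimension at least $3j+1$.*

Fix $P$ and $\mathrm M$. A *task* is a face $G$ together with an integral inequality $cx\le d$ that is valid for $P\cap G\cap\mathbb Z^n$. Its *level* $\rho$ is 0 if $P\cap G\cap\{cx\ge d+1\}=\emptyset$. Otherwise $\rho$ is the least $j\ge1$ with
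$$\mathrm M(P^{j-1}\cap G\cap\{cx\ge d+1\})=\emptyset .$$
By Lemma 1, the inequality is valid for $P^j\cap G$ when $j\ge\max\{\rho,1\}$. Also, $P^j\cap G\cap\{cx\ge d+1\}$ is empty for all $j\ge\rho$. Keeping the inequality and passing to a subface gives another task.

**Lemma 3.** *(Properties 1–4) If a task has levels $\rho'$ and $\rho''$ on two opposite facets $G'$ and $G''$ of $G$, then its level on $G$ is at most $\max\{\rho'+1,\rho''\}$.*

*Proof.* Let $j$ be this maximum and $K=P^{j-1}\cap G\cap\{cx\ge d+1\}$. As $K$ misses $G'$, rounding gives $\mathrm M(K)\subseteq G''$. Hence $\mathrm M(K)=\mathrm M(K\cap G'')=\emptyset$. □

Tasks on vertices have level 0, so all levels are finite. We will use Lemma 3 in the following form: if a task has level at least $i$, then among two opposite facets either one has level at least $i$, or both have level at least $i-1$.

## 3 Upper bounds on the rank

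The three parts of the following theorem are proved in Sections 3.1–3.3.

**Theorem 1.** *(Properties 1–4) Let $P\subseteq[0,1]^n$ be a polytope.*

1. *If $P_I=\emptyset$, then $\operatorname{rk}_{\partial\mathrm M}(P)\le\lceil n/3\rceil$.*
2. *In general, $\operatorname{rk}_{\partial\mathrm M}(P)\le(3n+7)/5$.*
3. *If $\mathrm M(K)\subseteq\mathrm{GC}(K)$ for all compact convex $K\subseteq[0,1]^n$, then $\operatorname{rk}_{\partial\mathrm M}(P)\le n/2+2$.*

### 3.1 Integer-empty polytopes and the rank of $A_n$

**Proposition 4.** *(Properties 1–4) If $G$ is a face of dimension $k$ and $P\cap G\cap\mathbb Z^n=\emptyset$, then $P^{\lceil k/3\rceil}\cap G=\emptyset$.*

*Proof.* Assume $k\ge1$ and put $S=S(G)$. We show by induction on $j\in[k]$ that $P^j\cap G$ satisfies
$$\sum_{i\in I}|x_i-v_i|\ge j+1\qquad\text{for all }I\subseteq S,\ |I|=k-j+1,\ v\in\{0,1\}^I. \tag{1}$$
We write the argument for $v=0$. For other $v$, read $1-x_i$ for $x_i$ wherever $v_i=1$.

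Let $K=P^{j-1}\cap G\cap\{x(I)\le j\}$. It suffices to show that $K$ has no point with $x(I)=0$, and no point with $x_i=1$ for an $i\in I$. Then rounding gives $\mathrm M(K)=\emptyset$, and Lemma 1 applies.

For $j=1$, a point of either kind would be integral. For $j>1$, add one coordinate to $I$ and average the two corresponding inequalities of the previous round. This shows that $K$ satisfies $\sum_{i\in I}|x_i-v'_i|\ge j-\frac12$ for all $v'\in\{0,1\}^I$. The choice $v'=0$ excludes $x(I)=0$. If $x_i=1$, the choice $v'=\chi^i$ gives $x(I)\ge j+\frac12$, which is impossible in $K$. This proves (1).

If $P^j\cap G\ne\emptyset$, adding (1) for $v=0$ and $v=e$ gives $k-j+1\ge2j+2$. This fails for $j=\lceil k/3\rceil$. □

This proves Theorem 1(1). Lemma 2 gives the matching lower bound.

**Corollary 1.** *If $\mathrm M$ is classical, then $\operatorname{rk}_{\partial\mathrm M}(A_n)=\lceil n/3\rceil$ for every $n\ge1$.*

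### 3.2 Arbitrary polytopes

Let $m_i$ be the least dimension of a face carrying a task of level at least $i$, if there is one. By Lemma 3, $1\le m_1<m_2<\cdots$. After complementing and renumbering the free coordinates, the inequality of a task on a $k$-dimensional face reads
$$c_1x_1+\dots+c_kx_k\le r,\qquad 0\le c_1\le\dots\le c_k. \tag{2}$$
This is only a change of notation. A high level forces $r$ away from both $0$ and $c([k])$.

**Lemma 5.** *(Properties 1–4) Suppose that the task (2) has level at least $i\ge1$.*

(a) *We have $r<c([k])-\sum_{l=2}^i c_{m_l}$.*

(b) *If $s\in[i]$ and $2s>k-i+5$, then $r\ge\sum_{l=s+1}^i c_{m_l}$.*

*Proof.* We use induction on $k$. The facets $x_k=0$ and $x_k=1$ carry tasks with coefficients $c_1,\dots,c_{k-1}$ and right-hand sides $r$ and $r-c_k$. If one of them has level at least $i$, both statements follow from those for that facet. So assume that both have level at least $i-1$. Note that $c_k\ge c_{m_i}$, since $k\geq m_i$.

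(a) For $i=1$, some point of the face violates (2), so $r<c([k])$. For $i>1$, apply (a) with $i-1$ to the facet $x_k=0$.

(b) If $s<i$, apply (b) with $i-1$ and the same $s$ to the facet $x_k=1$. If $s=i$, we must show $r\ge0$. Were $r<0$, the face would contain no integer point of $P$. Proposition 4 would then give $i\le\lceil k/3\rceil+1\le(k+5)/3$, contrary to $2i>k-i+5$. □

*Proof of Theorem 1(2).* As $P_I$ is described by integral inequalities, it suffices to show that $5i\le3m_i+7$ whenever $m_i$ exists. Let $i$ be the least counterexample. Put $k=m_i$, $N_l=m_l-l$ and $N=N_i$. Then $2i>3N+7$, whereas $2l\le3N_l+7$ for $l<i$. Consequently,
$$N-N_l\le i-l\qquad(l\le i). \tag{3}$$
The number $s=i-N-1$ satisfies $2s>N+5$. Apply both parts of Lemma 5 to a task that attains $m_i$. With $u_1<\dots<u_{N+1}$ denoting the elements of $[k]\setminus\{m_2,\dots,m_i\}$, we obtain
$$\sum_{p=1}^{N+1}c_{m_{s+p}}\le r<\sum_{p=1}^{N+1}c_{u_p}. \tag{4}$$
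For $l=s+p$, exactly $N_l+1$ of the $u$'s are smaller than $m_l$, and $N_l+1\ge p$ by (3). Hence $u_p<m_{s+p}$ for every $p$. This contradicts (4). □

### 3.3 Procedures that refine GC

*Proof of Theorem 1(3).* We show $m_i\ge2i-4$. This holds for $i\le4$ because $m_i\ge i$. Let $i\ge5$ be the least counterexample. Since $m_i>m_{i-1}\ge2i-6$, we have $k:=m_i=2i-5$. Take a task (2) of level at least $i$ on a face $G$ of dimension $k$.

We first claim that the center of $G$ is not in $P^{i-2}$. Put
$$J=\{2,3\}\cup\{4,6,\dots,k-1\},\qquad U=[k]\setminus(J\cup\{k\}).$$
The elements of $J$ are the numbers $\max\{l,2l-4\}\le m_l$ for $2\le l\le i-1$. So Lemma 5(a) gives $r<c(U)$. Let $\tilde c=(k+1)c+e$. Every integer point of $P\cap G$ satisfies $\tilde cx\le(k+1)r+k<\tilde c(U)$.

Define $c'_p=\tilde c_{p-1}$ for $p=5,7,\dots,k$, and $c'_p=\tilde c_p$ otherwise. Then $c'$ is positive and nondecreasing, and $c'\le\tilde c$. Moreover,
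$$r':=c'([k]\setminus J)=\tilde c_1+\tilde c_4+\tilde c_6+\dots+\tilde c_{k-1}\ge\tilde c(U).$$
Thus $c'x\le r'$ is a task on $G$. Its level is at most $i-2$, since otherwise Lemma 5(a) would give $r'<c'([k])-c'(J)=r'$. The center violates it, because $c'(J)-r'=\tilde c_2+\tilde c_3-\tilde c_1>0$. The claim follows.

Now let $K=P^{i-2}\cap G\cap\{cx\ge r+1\}$. Tasks on faces of dimension $k-2<m_{i-1}$ have level at most $i-2$, so $K$ misses all such faces of $G$. Hence $0<x_p+x_q<2$ and $|x_p-x_q|<1$ on $K$ for all distinct $p,q\in[k]$. It follows that $\mathrm{GC}(K)$ satisfies $x_p+x_q=1$ and $x_p=x_q$. Only the center of $G$ does so, and it is not in $K$. Thus $\mathrm M(K)=\emptyset$ and the task has level at most $i-1$, a contradiction. □

## 4 Matching lower bounds

A polytope $P\subseteq[0,1]^n$ is *monotone* if $0\le y\le x\in P$ implies $y\in P$. The following results are proved in Sections 4.3 and 4.4.

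**Theorem 2.** *Let $\mathrm M$ be classical and fix $0<\tau\le1/2$. There are monotone rational polytopes $P\subseteq[0,1]^n$ with $\max_{x\in P_I}ex\le\tau n$ and $\operatorname{rk}_{\partial\mathrm M}(P)\ge(\tau-o(1))n$.*

**Theorem 3.** *Let $\mathrm M\in\{\mathrm N_0,\mathrm N,\mathrm N_+\}$. There are rational polytopes $P\subseteq[0,1]^n$ with $\operatorname{rk}_{\partial\mathrm M}(P)\ge(3/5-o(1))n$.*

Fix $0<\varepsilon<1/100$ and put
$$\delta=\varepsilon^3/10^5,\qquad\theta=\varepsilon/20,\qquad\kappa=\theta\delta/4 .$$
From now on $n$ is sufficiently large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$. Let $H(q)=-q\ln q-(1-q)\ln(1-q)$.

### 4.1 The knapsack polytope

We postpone the proof of the next proposition to Section 5. For a vector indexed by a subset of $[n]$, its product with $a$ is taken over that subset.

**Proposition 6.** *There is $\gamma=\gamma(\varepsilon)>0$ such that, for all large $n$, some $a\in[1,1+\delta]^n$ has the following properties.*

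(W1) *For every $0<\lambda\le\exp(4n)$, all but at most $\delta n$ indices $i$ satisfy $\operatorname{dist}(\lambda a_i,\mathbb Z)\ge\gamma\min\{\lambda,1\}$.*

(W2) *Let $S\subseteq[n]$ with $|S|\ge\varepsilon n$, let $q\in[\varepsilon/2,1-\varepsilon/2]$, and let $x\in[q-\delta,q+\delta]^S$. Then*
$$x\in\operatorname{conv}\{v\in\{0,1\}^S:\ av\le ax+\exp(-|S|H(q)+\varepsilon n/10)\}.$$

Fix such a vector $a$. Property (W1) sorts integral vectors into three types.

**Lemma 7.** *Let $c\in\mathbb Z^n$ and $T\subseteq[n]$ with $|T|\ge\varepsilon n$. One of the following holds.*

(i) *Some $u$ supported on $T$ has $au=0$, $\|u\|_\infty\le1$ and $cu\ge\sqrt n$.*

(ii) *$|c_i|\ge\exp(3n)$ for all $i\in T$.*

(iii) *$\sum_{i\in T}|c_i|=O(\sqrt n)$.*

*Proof.* If (i) fails, linear programming duality gives $\lambda\in\mathbb R$ with $\sum_{i\in T}|c_i-\lambda a_i|<\sqrt n$. If $|\lambda|>\exp(4n)$, then (ii) holds. Otherwise (W1) gives $\frac12\varepsilon n\gamma\min\{|\lambda|,1\}<\sqrt n$. So $|\lambda|=O(n^{-1/2})$, and (iii) follows. □

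For a capacity $b>0$ to be chosen later, let
$$Q=\operatorname{conv}\{v\in\{0,1\}^n:av\le b\}.$$
The *height* of $x$ is $ax-b$. To a face $G$ with $S=S(G)$ we associate
$$r=b-a(\{i:G\text{ fixes }x_i=1\}),\qquad t=a(S)-r,\qquad q=\frac r{r+t}.$$
Fixing a further coordinate $x_i$ to 1 lowers $r$ by $a_i$ and preserves $t$. Fixing it to 0 lowers $t$ by $a_i$ and preserves $r$.

Call $G$ *live* if $r,t\ge\varepsilon n$. Then $|S|\ge\varepsilon n$ and $q\in[\varepsilon/2,1-\varepsilon/2]$. For live $G$ and $|h|\le1$, let $z_G(h)$ be the point of $G$ whose free coordinates all equal $q+h/a(S)$. It has height $h$. Define
$$\Phi(r,t)=(r+t)H\Big(\frac r{r+t}\Big),\qquad\eta_G=\exp(-\Phi(r,t)+\varepsilon n/5).$$
The function $\Phi$ is concave, its partial derivatives are $\ln\frac1q$ and $\ln\frac1{1-q}$, and $\Phi(r,r)=r\ln4$. For live $G$ we have $\Phi(r,t)\le|S|H(q)+\delta n$. So $\eta_G\ge\exp(-2n)$, and (W2) gives
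$$x\in G,\quad|x_i-q|\le\delta\ \ (i\in S),\quad ax-b\le-\eta_G\quad\Longrightarrow\quad x\in Q. \tag{5}$$

**Lemma 8.** *Let $G$ have $r,t\ge2\varepsilon n$, and let $\alpha\in\{0,1\}$ and $|h|\le1$. Then $z_G(h)$ is a convex combination of the points $z_{G\cap\{x_i=\alpha\}}(h)$, $i\in S$.*

*Proof.* On $S$, the $i$-th point equals $p_i\chi^S+(\alpha-p_i)\chi^i$ with $0<p_i<1$. Weights proportional to $1/|\alpha-p_i|$ give a point of height $h$ whose free coordinates are equal. □

### 4.2 Obstructions to verification

The next lemma is the central step. If a valid inequality cuts off $z_G(h)$, then its negation holds at many points of slightly greater height. The proof reflects these points through $z_G(h)$ into $Q$.

**Lemma 9.** *Let $G$ have $r,t\ge2\varepsilon n$, and let*
$$\exp(\varepsilon n/20)\,\eta_G\le h\le\exp(-\varepsilon n/2). \tag{6}$$
*Let $cx\le d$ be integral, valid for $Q$, and violated by $z_G(h)$. Obtain $G'$ from $G$ by fixing a set $I\subseteq S$ of one or two coordinates to a common value $\alpha$. Put $\mu=q$ if $\alpha=1$, and $\mu=1-q$ if $\alpha=0$. Let $K$ be a convex set containing $Q$ and $z_{G'}(h')$, where $0<h'\le1$.*

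*Then $K\cap\{cx\ge d+1\}$ contains every $w\in G'$ such that $|w_i-q|\le\kappa$ for $i\in S\setminus I$ and*
$$(1+\theta)h/\mu\le aw-b\le(1-\theta)h'.$$

*Proof.* Let $G''$ be the face of $G$ that fixes $I$ to $1-\alpha$. Both $G'$ and $G''$ are live. Their values of $q$ differ from that of $G$ by $O(1/n)$, and $\eta_{G'},\eta_{G''}=O(\eta_G)=o(h)$.

We first show $w\in K$. Put $z'=z_{G'}(h')$ and $y'=z'+\frac2\theta(w-z')$. On $S\setminus I$, the coordinates of $y'$ are within $\delta/2+O(1/n)$ of $q$. Its height is at most $-h'\le-h$. So $y'\in Q$ by (5) for $G'$, and $w\in[z',y']\subseteq K$.

Next let $z=z_G(h)$, with free coordinates equal to $p$. For each $l\in S$, the point $z-2h\chi^l$ lies in $Q$ by (5). Since $cz>d$, it follows that $c_l>0$ for all $l\in S$.

Put $\tilde\mu=p$ if $\alpha=1$, and $\tilde\mu=1-p$ if $\alpha=0$. Then $\tilde\mu=(1+o(1))\mu$ and $1-\tilde\mu\ge\varepsilon/3$. Define $y$ by
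$$z=\tilde\mu w+(1-\tilde\mu)y .$$
The coordinates of $y$ on $I$ equal $1-\alpha$. Those on $S\setminus I$ are within $3\kappa/\varepsilon+o(1)<\delta/4$ of $q$. Thus $y\in G''$, and its height is at most $-\theta h/2\le-2\eta_{G''}$.

Apply Lemma 7 with $T=S\setminus I$. Case (iii) is excluded, because $c_l\geq1$ on $T$. In case (i), the point $y+\frac\delta2u$ lies in $Q$ by (5), so $d-cy\ge\delta\sqrt n/2$. In case (ii), the point $y+\frac12\eta_{G''}\chi^l$ lies in $Q$ for $l\in T$, so $d-cy\ge\frac12\exp(n)$. In both cases,
$$cw>d+\frac{1-\tilde\mu}{\tilde\mu}(d-cy)\ge d+1.\qquad\square$$

The next two lemmas show that $\mathrm N_+$ and SC cannot refute a set containing enough of these points. Recall that $x\in\mathrm N_+(L)$ if there is a positive semidefinite matrix $Y$, with columns $Y_0,\dots,Y_n$, such that $Y_0=\operatorname{diag}Y=(1,x)$ and all $Y_i$ and $Y_0-Y_i$ lie in the cone generated by $\{1\}\times L$.

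**Lemma 10.** *Let $G$ be live and $0<h^0\le h^1\le1/100$. Let $L\subseteq[0,1]^n$ be compact and convex. Suppose that, for all $i\in S$ and $\alpha\in\{0,1\}$, the set $L$ contains every $w\in G$ of height $h^\alpha$ with $w_i=\alpha$ and $|w_l-q|\le\kappa$ for $l\in S\setminus\{i\}$. Then $\mathrm N_+(L)\ne\emptyset$.*

*Proof.* Let $k=|S|$. Define $p$ by $a(S)(p-q)=ph^1+(1-p)h^0$, so that $p=q+O(1/n)$. Let $x\in G$ have all free coordinates equal to $p$. Its height is $ph^1+(1-p)h^0$. For distinct $i,l\in S$ put
$$g_i=a_i^2-(h^1-h^0)a_i,\qquad\omega_{il}=\frac1{k-2}\Big(g_i+g_l-\frac{g(S)}{k-1}\Big).$$
Since $g_i\in[0.99,1.01]$, we have $0\le\omega_{il}=O(1/n)$. Also $\sum_{l\ne i}\omega_{il}=g_i\le a_i^2$.

Let $C$ be the symmetric matrix supported on $S\times S$ with
$$C_{ii}=p(1-p),\qquad C_{il}=-p(1-p)\frac{\omega_{il}}{a_ia_l}.$$
The matrix $(a_iC_{il}a_l)$ is diagonally dominant, so $C$ is positive semidefinite. For $i\in S$, its column $C_i$ satisfies $aC_i=p(1-p)(h^1-h^0)$.

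Hence $x+C_i/p$ has $i$-th coordinate 1 and height $h^1$, while $x-C_i/(1-p)$ has $i$-th coordinate 0 and height $h^0$. Their other free coordinates are $q+O(1/n)$. Both points lie in $L$, and so does $x$. The matrix $Y=(1,x)(1,x)^{\mathsf T}+(0\oplus C)$ now shows that $x\in\mathrm N_+(L)$. □

**Lemma 11.** *Let $G$ be live with $|r-t|\le6$, and let $\exp(-2n)\le h\le1/n$. Let $z=z_G(2.5h)$ have free coordinates equal to $p$. Put $\alpha=0$ if $p\le1/2$, and $\alpha=1$ otherwise. Call $w\in G$* special *if its height is in $[2.4h,2.6h]$ and there is $I\subseteq S$ such that $|w_l-q|\le\kappa$ on $S\setminus I$ and either*

- *$I=\{i\}$ and $w_i\in\{0,1\}$, or*
- *$|I|=2$ and $w$ equals $\alpha$ on $I$.*

*If a compact convex set $L$ contains all special points, then $z\in\mathrm{SC}(L)$.*

*Proof.* We have $p,q=\frac12+O(1/n)$. Consider a point of $G$ with height in $[2.4h,2.6h]$ whose free coordinates, except possibly $x_i$, are within $\kappa/2$ of $q$. Moving it along $\chi^i-a_i\chi^{S\setminus\{i\}}/a(S\setminus\{i\})$ to $x_i=0$ and to $x_i=1$ gives two special points. So all such points lie in $L$. In particular $z\in L$.

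Let $(\pi,\pi_0)$ be integral with $\pi_0<\pi z<\pi_0+1$. We need a segment in $L$ through $z$ that reaches both $\{\pi x\le\pi_0\}$ and $\{\pi x\ge\pi_0+1\}$. Apply Lemma 7 to $\pi$ with $T=S$. In case (i), take the endpoints $z\pm\frac\kappa4u$. In case (ii), take $z\pm\frac h{20}\chi^l$ for any $l\in S$.

In case (iii), the set $Z=\{l\in S:\pi_l=0\}$ has size $\Omega(n)$. To each displacement below we add the multiple of $\chi^Z$ that keeps the height constant. This correction is linear in the displacement, is $O(1/n)$ in each coordinate, and does not affect $\pi x$. We can therefore ignore heights.

What remains is symmetric under $x\mapsto e-x$, so assume $p\le1/2$. Replacing $(\pi,\pi_0)$ by $(-\pi,-\pi_0-1)$ if necessary, assume $\sigma:=\pi(S)\ge0$. Then
$$\pi z\equiv\sigma/2-\sigma(\tfrac12-p)\pmod1,\qquad0\le\sigma(\tfrac12-p)=o(1).$$

*Case 1: $\pi$ has exactly one nonzero entry $\pi_i$ on $S$.* Move $x_i$ to 0 and to 1. At both endpoints $\pi x$ is an integer, so they lie on opposite sides of the split.

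*Case 2: $\sigma$ is odd and $\pi_i,\pi_l\ne0$ for distinct $i,l\in S$.* Take
$$z\pm p\big(\operatorname{sgn}(\pi_i)\chi^i+\tfrac\kappa2\operatorname{sgn}(\pi_l)\chi^l\big).$$
This changes $\pi x$ by at least $\frac12+\frac\kappa4-o(1)$ in each direction, while $\pi z=\pi_0+\frac12-o(1)$.

*Case 3: $\sigma$ is even.* As $\pi z\notin\mathbb Z$, we have $\sigma\ge2$ and $\pi z=\pi_0+1-\sigma(\frac12-p)$. Choose $I\subseteq S\setminus Z$ with $|I|\le2$ and $\pi(I)\ge2$. Take the endpoints $z-p\chi^I$ and $z+\frac\kappa8\chi^I$. The first is special and lowers $\pi x$ by at least $2p\ge1-\sigma(\frac12-p)$. The second raises $\pi x$ by at least $\kappa/4$. □

Both polytopes below have $P_I=Q$. For them, every verifiable inequality is valid for $Q$. To prove $z\in P^j$, it therefore suffices to show that
$$\mathrm M(L)\ne\emptyset,\qquad\text{where }L=P^{j-1}\cap\{cx\ge d+1\}, \tag{7}$$
for every integral inequality $cx\le d$ that is valid for $Q$ and violated by $z$.

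### 4.3 Monotone polytopes

*Proof of Theorem 2.* Take $\varepsilon<\tau/7$ and $b=\tau n$, and let
$$P=\operatorname{conv}\{x\in\{0,\tfrac12,1\}^n:\ a\lfloor x\rfloor\le b\},$$
where rounding is coordinatewise. The generating set is closed under setting a coordinate to 0, so $P$ is monotone. We have $P_I=Q$, and $ex\le\tau n$ on $Q$. Put
$$s(G)=\min\Big\{r,\ t,\ \frac{r+t}2-2\Big\},\qquad h_j=3^{-j}\exp(-\varepsilon n).$$
We prove by induction on $\dim G$ that, for all integers $j\ge0$,
$$(1+\delta)j+6\varepsilon n\le s(G)\quad\Longrightarrow\quad z_G(h_j)\in P^j. \tag{8}$$
Under this hypothesis $\Phi(r,t)\ge(j+6\varepsilon n)\ln4$, so $h=h_j$ satisfies (6).

*Case 1: $j=0$.* By (5), the point $y=z_G(-\eta_G)$ is a convex combination of vertices of $G$ that lie in $Q$. Replace each free zero of these vertices by $1/2$. The same combination gives a point of $P$ with free coordinates $(1+y_i)/2$. The point $z_G(h_0)$ lies between this point and $y$.

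*Case 2: $j\ge1$ and $|r-t|\ge6$.* If $t\ge r+6$, fixing any one coordinate to 0 preserves $s$. If $r\ge t+6$, fixing any one coordinate to 1 preserves $s$. Apply the induction hypothesis and Lemma 8.

*Case 3: $j\ge1$ and $|r-t|<6$.* Let $\alpha$ be as in Lemma 11 for $h=h_j$. Fixing one coordinate lowers $s$ by at most $1+\delta$.

The same is true when two coordinates are fixed to $\alpha$. Indeed, $(r+t)/2$ falls by at most $1+\delta$. By the choice of $\alpha$, the one of $r,t$ that falls was at least $(r+t)/2-1/2\ge s(G)+3/2$, and it falls by at most $2+2\delta$.

For each of these faces $G'$, induction gives $z_{G'}(3h)\in P^{j-1}$. Apply Lemma 9 with $K=P^{j-1}$, $h'=3h$ and $\mu=\frac12+O(1/n)$. It shows that the set $L$ in (7) contains all special points. Lemma 11 gives $\mathrm{SC}(L)\ne\emptyset$, and Lemma 10 with $h^0=h^1=2.5h$ gives $\mathrm N_+(L)\ne\emptyset$. Thus (7) holds for every classical $\mathrm M$, which proves (8).

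For $G=[0,1]^n$ we have $s(G)\ge\tau n-2$. Points of positive height are outside $Q$, so (8) gives $\operatorname{rk}_{\partial\mathrm M}(P)\ge(\tau-7\varepsilon)n$. As $\varepsilon$ is arbitrarily small, the theorem follows. □

### 4.4 The Lovász-Schrijver operators

Lemma 10 does not require $q$ to be near $1/2$. This lets us continue into faces with $r\ll t$, where Lemma 2 supplies about $t/3$ further rounds. The number of rounds becomes about $\min\{t,r+t/3\}$, whose maximum subject to $r+t=n$ is $3n/5$.

*Proof of Theorem 3.* Let $b=2n/5$ and $P=\operatorname{conv}(Q\cup A_n)$. Then $P_I=Q$. For a live face $G$ put
$$s(G)=\min\{t,\ r+t/3\},\qquad\Psi(G)=\Phi(\min\{r,t\},t),$$
$$h(G,j)=\exp(-\Psi(G)+\varepsilon n/2-\varepsilon j/4).$$
We prove by induction on $\dim G$ that, for all live $G$ and integers $j\ge0$,
$$(1+\delta)j+6\varepsilon n\le s(G)\quad\Longrightarrow\quad z_G(h(G,j))\in P^j. \tag{9}$$
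Under this hypothesis $j\le n$ and $t\ge6\varepsilon n$. Since $\varepsilon n\ln4\le\Psi(G)\le\Phi(r,t)$, the height $h=h(G,j)$ satisfies (6).

The lowest vertex of a live face lies in $Q$. So if a point of that face with equal free coordinates lies in $P^j$, then so do all lower such points.

*Case 1: $j=0$.* The point $z_G(h)$ has at least $\varepsilon n$ coordinates in $[\varepsilon/4,1-\varepsilon/4]$, so it lies in $A_n$.

*Case 2: $j\ge1$ and $r<2\varepsilon n$.* Here $(1+\delta)j\le t/3-4\varepsilon n$ and $t\le(1+\delta)|S|$, so $3j+1\le|S|$. By Lemma 2 and inclusion preservation, the center of $G$ lies in $P^j$. As $q\le1/4$, the point $z_G(h)$ is lower than the center.

*Case 3: $j\ge1$ and $r>t$.* Every facet $G'=G\cap\{x_i=1\}$ is live, with $s(G')=t=s(G)$ and $\Psi(G')\le\Psi(G)$. Thus $h(G',j)\ge h$, and induction gives $z_{G'}(h)\in P^j$. Apply Lemma 8.

*Case 4: $j\ge1$ and $2\varepsilon n\le r\le t$.* Every facet $G'=G\cap\{x_i=\alpha\}$ is live and has $s(G')\ge s(G)-(1+\delta)$. So $z_{G'}(h(G',j-1))\in P^{j-1}$ by induction.

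Let $\mu$ be as in Lemma 9. The concavity of $\Phi$ and $a_i\ge1$ give
$$\Psi(G')\le\Phi(r(G'),t(G'))\le\Phi(r,t)-a_i\ln\frac1\mu\le\Psi(G)+\ln\mu .$$
Consequently,
$$(1-\theta)\,h(G',j-1)\ge(1-\theta)\exp(\varepsilon/4)\,h/\mu\ge(1+\theta)h/\mu .$$
Set $h^1=(1+\theta)h/q$ and $h^0=(1+\theta)h/(1-q)$. As $q\le1/2$, we have $h^0\le h^1=o(1)$. By Lemma 9, the set $L$ in (7) satisfies the hypothesis of Lemma 10. So $\mathrm M(L)\supseteq\mathrm N_+(L)\ne\emptyset$, which proves (9).

For $G=[0,1]^n$ we have $r=2n/5$ and $t\ge3n/5$, so $s(G)\ge3n/5$. Hence $\operatorname{rk}_{\partial\mathrm M}(P)\ge(3/5-7\varepsilon)n$, and the theorem follows. □

## 5 Construction of the knapsack weights

*Proof of Proposition 6.* Choose the $a_i$ independently and uniformly from $[1,1+\delta]$. We show that both properties hold with probability $1-o(1)$.

**Property (W1).** Take $\gamma\le1/4$. For $\lambda\le1/4$ we have $\operatorname{dist}(\lambda a_i,\mathbb Z)\ge\lambda$ for all $i$. Cover $[1/4,\exp(4n)]$ by a grid of spacing $\gamma/2$. An index that violates the condition at $\lambda$ has $\operatorname{dist}(\hat\lambda a_i,\mathbb Z)<2\gamma$ at the nearest grid point $\hat\lambda$. For fixed $\hat\lambda$ and $i$, this has probability at most $4\gamma(1+2/(\hat\lambda\delta))\le36\gamma/\delta$. For small enough $\gamma$, property (W1) therefore fails with probability at most
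$$(2\exp(4n)/\gamma+1)\,2^n(36\gamma/\delta)^{\delta n}=o(1).$$

**Dense subset sums.** A *configuration* is an ordered set $S\subseteq[n]$ of size $k\ge\varepsilon n$, together with a multiple $\hat q$ of $1/n$ in $[\varepsilon/4,1-\varepsilon/4]$. There are $\exp(O(n\log n))$ configurations. Given one, cut $S$ into consecutive blocks $B_0,\dots,B_4$ with
$$|B_0|=\lceil\varepsilon^2n/1000\rceil,\quad|B_2|=\lceil2\delta n\rceil,\quad|B_3|=\lceil\sqrt n\rceil,\quad|B_4|=\lceil\varepsilon n/20\rceil .$$
Then $|B_1|\ge k-\varepsilon n/10$.

Let $V$ consist of the $v\in\{0,1\}^{B_1}$ for which all prefix sums of $(v_i-\hat q)$ have absolute value at most $n^{2/3}$. By Kolmogorov's inequality, a vector of independent Bernoulli($\hat q$) variables lies in $V$ with probability at least $1/2$. Each element of $V$ has probability at most $\exp(-|B_1|H(\hat q)+O(n^{2/3}))$. As $H\le\ln2<1$, we obtain
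$$|V|\ge\exp(kH(q)-\varepsilon n/10)\qquad\text{whenever }|q-\hat q|\le1/n. \tag{10}$$
Put $\sigma=\lceil n^{2/3}\rceil$, $\zeta=\exp(-\sigma)/|V|$ and $V'=V\times\{0,1\}^{B_2\cup B_3}$.

*Claim. With probability $1-o(1)$, every configuration has an interval $W$ of length $3/2$ such that, for each $w\in W$, some $v\in V'$ satisfies $w\le av\le w+2\zeta$.*

*Step 1: the sums over $B_1$ are well spread.* Fix $\sigma+1$ affinely independent points of $V$. Their differences from the first form an integer matrix with a nonsingular $\sigma\times\sigma$ submatrix. Its determinant has absolute value at least 1. Condition on the weights outside its columns. The probability that the $\sigma+1$ values $av$ lie in a common interval of length $\zeta$ is then at most $(2\zeta/\delta)^\sigma$. So the probability that this happens for some choice of points is at most
$$|V|^{\sigma+1}(2\zeta/\delta)^\sigma\le2^n(2\exp(-\sigma)/\delta)^\sigma=\exp(-\Omega(n^{4/3})).$$

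Suppose that it does not happen. An affine space of dimension at most $\sigma$ contains at most $2^\sigma$ points with 0/1 entries, since it projects injectively onto at most $\sigma$ coordinates (see [13]). Thus no real number lies in more than $2^\sigma$ of the intervals $av+[0,\zeta]$, $v\in V$. Their union lies in $[0,2n+1]$ and has measure at least $\exp(-2\sigma)$. For some integer $y$, its intersection $X$ with $[y,y+1]$ has $\operatorname{vol}X\ge\exp(-3\sigma)$. Take the least such $y$. The set $X$ is a union of at most $2^n$ intervals.

*Step 2: adding $B_2$ covers almost all of an interval.* Assume (W1). Put $y'=y+a(B_2)/2$, and let
$$E=[y',y'+3]\setminus\big(X+\{av:v\in\{0,1\}^{B_2}\}\big).$$
Let $f$ and $g$ be the indicator functions of $X-y$ and $E-y'$. Let $\nu$ be the law of $\sum_{i\in B_2}\pm a_i/2$ with independent uniform signs. Then $f*\nu$ vanishes wherever $g$ does not. Parseval's identity gives
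$$0=\int\hat f(\lambda)\,\hat\nu(\lambda)\,\overline{\hat g(\lambda)}\,d\lambda,\qquad\hat\nu(\lambda)=\prod_{i\in B_2}\cos(\pi\lambda a_i).$$
We split the integral into three ranges.

- The range $|\lambda|\le1/18$ contributes
$$\iint f(\xi)g(\xi')\int_{-1/18}^{1/18}\hat\nu(\lambda)\cos(2\pi\lambda(\xi-\xi'))\,d\lambda\,d\xi\,d\xi'.$$
Here $|\xi-\xi'|\le3$, so the cosine is at least $1/2$. Also $\hat\nu\ge0$ on this range, and $\hat\nu\ge1/2$ for $|\lambda|\le1/n$. The contribution is at least $\operatorname{vol}X\operatorname{vol}E/(2n)$.

- For $1/18<|\lambda|\le\exp(4n)$, property (W1) gives $|\hat\nu(\lambda)|\le\cos(\pi\gamma/18)^{\delta n}\le\exp(-\beta n)$ for a constant $\beta\in(0,1)$. By Cauchy-Schwarz, the contribution has absolute value at most $\exp(-\beta n)\sqrt{\operatorname{vol}E}$.

- For $|\lambda|>\exp(4n)$ we use $|\hat f(\lambda)|\le2^n/(\pi|\lambda|)$. By Cauchy-Schwarz, the contribution has absolute value at most $\exp(-n)\sqrt{\operatorname{vol}E}$.

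Therefore $\operatorname{vol}E\le(4n\exp(3\sigma-\beta n))^2\le\exp(-\beta n)$.

*Step 3: adding $B_3$ closes the gaps.* The set $E$ depends only on the weights in $B_1\cup B_2$. Condition on any values of these weights for which $\operatorname{vol}E\le\exp(-\beta n)$. Let
$$E'=\{\xi\in[y'+2,y'+4]:\ \xi-a_i\in E\text{ for all }i\in B_3\}.$$
Its expected measure is at most $2(\exp(-\beta n)/\delta)^{\sqrt n}$. Since $\zeta\ge\exp(-2n)$, Markov's inequality gives $\operatorname{vol}E'<\zeta$ except with probability $\exp(-\Omega(n^{3/2}))$.

In that case take $W=[y'+2,y'+7/2]$. For $w\in W$, choose $\xi\in[w+\zeta,w+2\zeta]\setminus E'$. Some $i\in B_3$ has $\xi-a_i\in[y',y'+3]\setminus E$. Hence $\xi\in av+[0,\zeta]$ for some $v\in V'$, and $w\le av\le w+2\zeta$.

The failure probabilities in Steps 1 and 3 allow a union bound over all configurations. This proves the claim. ⋄

**Property (W2).** Assume the conclusion of the claim, and let $S,q,x$ be given. The polytope in (W2) is monotone. So it suffices to find, for each real $c\ge0$, one of its 0/1 points $v$ with $cv\ge cx$.

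Number the elements of $S$ as $1,\dots,k$ in nonincreasing order of $c_i/a_i$, and put $D_j(v)=\sum_{i\le j}a_i(v_i-x_i)$. Summation by parts shows that $cv\ge cx$ if $D_j(v)\ge0$ for all $j$. Use the configuration given by this order and by a $\hat q$ within $1/n$ of $q$. By (10) and $2\zeta\le1/|V|$, it is enough to find $v$ with all $D_j(v)\ge0$ and $D_k(v)\le2\zeta$.

For $v\in V'$ and $0\le s\le|B_4|$, extend $v$ to $v^s\in\{0,1\}^S$ by putting ones on $B_0$ and on the first $s$ coordinates of $B_4$, and zeros on the rest of $B_4$. All $x_i$ lie in $[\varepsilon/4,1-\varepsilon/4]$.

Along $B_0$, the sums $D_j(v^s)$ increase to a value between $\varepsilon^3n/4000$ and $\varepsilon^2n/400$. Along $B_1$ they deviate from this value by at most $2\delta n+o(n)$, and along $B_2\cup B_3$ by a further $(1+\delta)2\delta n+o(n)$. The total is at most $5\delta n=\varepsilon^3n/20000$. So the sums stay positive, and they exceed 1 at the end of $B_3$. As $\sum_{i\in B_4}a_ix_i\ge\varepsilon^2n/80$, we have
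$$D_k(v^0)<-1\quad\text{and}\quad D_k(v^{|B_4|})>1\qquad\text{for all }v\in V'. \tag{11}$$

Write $D_k(v^s)=av-w_s$, where $w_s$ does not depend on $v$. Every point of $W$ is within $2\zeta<1$ of some $av$, so (11) gives $W\subseteq[w_{|B_4|},w_0]$. Consecutive $w_s$ differ by at most $1+\delta<3/2$. Hence some $w_s$ lies in $W$, and the claim provides $v\in V'$ with $0\le D_k(v^s)\le2\zeta$.

Along $B_4$, the sums $D_j(v^s)$ first increase and then decrease to $D_k(v^s)\ge0$. Thus all of them are nonnegative, as required. □

## 6 Concluding remarks

Theorem 1, Corollary 1, Theorem 2 with $\tau=1/2$, and Theorem 3 give the table in Section 1. In particular, the bound $n$ of [9, Remark 6] improves to $3n/5+O(1)$ for every procedure with Properties 1–4. The constant $3/5$ cannot be lowered, even for $\mathrm N_+$.

The polytopes of Theorems 2 and 3 are obtained probabilistically, and we do not claim that they have short inequality descriptions. We leave open whether the same constants are attained by explicit polytopes with polynomially many inequalities, and whether the $o(n)$ terms can be replaced by $O(1)$. The latter is true for the split rank, where the upper bound $n$ from sequential convexification [1] is attained exactly [6].
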